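# The cost of path coupling without contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

When path coupling gives a coefficient of contraction $\beta=1$, the bound on the mixing time of a single-site chain on $n$ vertices deteriorates from $O(n\log n)$ to a higher power of $n$. We ask whether this loss can be real when degrees are at most $\Delta$ and every update produces every colour with probability at least $p$. We show that it can. For each $\varepsilon>0$ there are such chains, with $\Delta$ and $p$ depending only on $\varepsilon$, which have $\beta\le1$ and mixing time at least $n^{2-\varepsilon}$. The exponent 2 is best possible. For suitable absolute constants $\Delta$ and $p$, the condition $\beta\le1+\varepsilon/n$ allows exponential mixing time for every $\varepsilon>0$. Our chains are irreversible and their graphs grow exponentially. Both features are necessary, since without either one the mixing time is $O(n\log n)$. For reversible chains this remains true under a class of hard constraints.

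*Key words:* Markov chain, path coupling, mixing time, irreversible dynamics

## 1 Introduction

Path coupling [2] bounds the mixing time of a Markov chain by examining one step from each pair of adjacent states. For a chain which recolours one of $n$ vertices at a time, contraction of Hamming distance by a factor $1-\Omega(1/n)$ gives mixing time $O(n\log n)$. Bordewich and Dyer [1] showed how to proceed when the distance merely fails to expand. Their bounds come from a martingale argument and are much larger, of order $n^3$ for single-site chains. The refinements of Münch and Salez [13] rest on the same diffusive mechanism.

It is natural to ask whether this cost belongs to the method or to the chains. The familiar slow examples all degenerate as $n$ grows. The critical Curie–Weiss model is non-expansive and needs $n^{3/2}$ steps [10], but its degrees are unbounded. The noisy voter model is slow only if its noise tends to zero. By contrast, closer analysis of borderline chains of bounded degree has removed the loss. The first example in [1, Section 5], Glauber dynamics with $2\Delta$ colours, mixes in time $O(n\log n)$ for fixed $\Delta$ [12]; see also [5]. One might therefore expect that bounded degree and a fixed amount of noise always turn non-expansion into contraction.

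Our main theorem shows that they do not, and determines the worst possible exponent. We know of no earlier non-expansive single-site chain with bounded degrees, noise bounded below, and mixing time of larger order than $n\log n$. We then show that the expectation is correct for reversible chains, and for chains on graphs of slow growth. In the reversible case we allow transient states, for which [1] gives examples but no general theorem.

Section 2 states the results. Section 3 explains the obstacle to a slow example, and Section 4 proves the main theorem. Section 5 treats the cases in which contraction can be recovered.

## 2 Background and results

### 2.1 A review of path coupling for single-site chains

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$, and let $\Gamma(u)$ be the set of neighbours of $u$. Let $\mathcal K$ be a set of $q$ colours and $\Omega=\mathcal K^V$. We write $\mathrm d$ for Hamming distance and $S$ for the set of pairs at distance 1.

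In state $x$, a *single-site chain* chooses $u\in V$ uniformly and recolours it from a distribution $\kappa_u(x)$, which depends only on the colours of $\{u\}\cup\Gamma(u)$. The chain is *$p$-soft* if every $\kappa_u(x)$ gives every colour probability at least $p$. We write $P$ for the transition matrix and $\pi$ for the stationary distribution. The mixing time $\tau$ is the time needed to come within total variation distance $1/4$ of $\pi$ from every state.

Put
$$t_u(x,y)=\mathrm{d_{TV}}(\kappa_u(x),\kappa_u(y)),\qquad \alpha=\max_{(x,y)\in S}\sum_{u\in V}t_u(x,y).$$
By the triangle inequality, $\sum_ut_u(x,y)\le\alpha\,\mathrm d(x,y)$ for all $x,y$. The *standard coupling* updates the same vertex in both copies and couples the new colours maximally. It satisfies
$$\mathbb E[\mathrm d(x',y')]=\mathrm d(x,y)+\frac1n\Big(\sum_ut_u(x,y)-\mathrm d(x,y)\Big).\tag{1}$$
Its coefficient of contraction is therefore $\beta=1+(\alpha-1)/n$, and $P$ multiplies Lipschitz constants by at most $\beta$.

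The condition $\alpha<1$ is a relative of Dobrushin's condition and of the criterion $M<\epsilon$ for particle systems [11]. Dyer, Goldberg and Jerrum [6] compare several such conditions and obtain polynomial bounds in some cases of equality. Leake and Oveis Gharan [9] weaken Dobrushin's condition for heat-bath dynamics by using spectral influences, but still require a strict inequality.

### 2.2 Our results

**Theorem 1.**

*(i) Every $p$-soft single-site chain with $\alpha\le1$ has $\tau\le\lceil32n^2/p\rceil$.*

*(ii) For every $\varepsilon>0$ there are $\Delta$ and $p>0$ such that, for infinitely many $n$, some $p$-soft single-site chain with two colours and degrees at most $\Delta$ has $\alpha\le1$ and $\tau\ge n^{2-\varepsilon}$.*

*(iii) There are absolute constants $\Delta$ and $p>0$ with the following property. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for infinitely many $n$, some $p$-soft single-site chain with two colours and degrees at most $\Delta$ has $\alpha\le1+\varepsilon$ and $\tau\ge e^{c_\varepsilon n}$.*

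Part (i) is a routine form of the martingale argument, included to show that the exponent in (ii) is optimal.

For the next result we allow hard constraints. Suppose each edge has a set of *permitted* pairs of colours. Call a colouring *proper* if it uses only permitted pairs. Let $\mathcal A_x(u)$ be the set of colours at $u$ which are permitted with the colours of all its neighbours in $x$. We call the chain *$p$-flexible* if the following hold for every $u$.

- **(H1)** Given at most $|\Gamma(u)|+2$ pairs, each consisting of a neighbour of $u$ and a colour for it, some colour at $u$ is permitted with all of them.
- **(H2)** $\kappa_u(x)$ gives probability at least $p$ to each colour in $\mathcal A_x(u)$, and is supported on $\mathcal A_x(u)\cup\{x(u)\}$.

A $p$-soft chain is $p$-flexible. Condition (H1) also holds for independent sets, and for graph colourings with $q\ge\Delta+3$. The improper colourings are transient states.

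**Theorem 2.** *For all $\Delta,q,p$ there are $\varepsilon_0>0$ and $C$ such that every reversible $p$-flexible single-site chain with $\alpha\le1+\varepsilon_0$ has $\tau\le Cn\log(2n)$.*

**Theorem 3.** *For all $\Delta,p,R$ there are $\varepsilon_0>0$ and $C$ with the following property. If every ball of radius $R$ in $G$ has fewer than $(1+p/(4\Delta))^R$ vertices, then every $p$-soft single-site chain on $G$ with $\alpha\le1+\varepsilon_0$ has $\tau\le Cn\log(2n)$.*

Theorem 3 needs no reversibility. It covers subgraphs of $\mathbb Z^d$, and any other family with a uniform subexponential bound on growth. Thus, for suitable fixed $\Delta$ and $p$, the value $\alpha=1$ is the exact threshold for rapid mixing of soft chains, but it ceases to be so if we require reversibility or slow growth.

**Remark 4.** The constants in Theorems 2 and 3 are enormous, and for particular models, such as colourings, much better ones are known. None of our results concerns chains which recolour several vertices at once, such as the flip chain of [1, Section 5.2].

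**Remark 5.** Theorem 2 needs some restriction on the hard constraints. On a path with boundary colours 0 and 1, let each vertex copy a random neighbour. Then $\alpha=1$. On the recurrent states $0\cdots01\cdots1$ the chain is a reversible random walk which needs order $n^3$ steps.

## 3 An illustrative example

Let the colours be spins $\pm1$, so that an update at $u$ is determined by the mean $m_u(x)$ of the new spin. Suppose each $m_u$ is increasing, and define the *leak* to be $\sum_u(x(u)-m_u(x))$. If $y$ is obtained from $x$ by raising one spin, then $1-\sum_ut_u(x,y)$ is half the increase in the leak. So $\alpha\le1$ exactly when the leak is an increasing function.

In the voter model on a regular graph, where each vertex copies a random neighbour, the leak is zero. If we make this chain soft by multiplying each $m_u$ by $1-2p$, we get $\alpha=1-2p$. Some contraction is in fact unavoidable. Softness forces the leak to rise by at least $4pn$ between the two constant states, so $1-\sum_ut_u$ averages at least $2p$ along any increasing path between them.

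The contraction can, however, be hidden. About half the vertices of a binary tree are leaves, so there is room to put the whole leak there. We will let disagreements move towards the root at a constant rate, but towards the leaves only when $k-1$ other spins happen to be equal. Near the constant states this happens often, and that makes the chain soft. In typical states it is rare, and disagreements stay far from the leak. The work lies in justifying the word "typical" over very long times.

## 4 Main Theorem

*Proof of Theorem 1(i).* Under the standard coupling, a distance $d\ge1$ changes by some $z\in\{-1,0,1\}$ with $\mathbb E[z]\le0$ and $\Pr(z=-1)\ge pd/n$. We have
$$\sqrt{d+z}\le\sqrt d+\frac{z}{2\sqrt d}-\frac{\mathbb 1_{z=-1}}{8d^{3/2}}.$$
So $\sqrt d$ falls in expectation by at least $p/(8n^{3/2})$ at each step before coupling. The expected coupling time is at most $8n^2/p$, and Markov's inequality completes the proof. □

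We now construct the slow chains. Fix an integer $k\ge2$ and reals $\eta\in(0,1/8]$ and $\rho\in[0,1]$, and put $c=1/(4k)$. Implied constants in this section may depend on $k$ and $\eta$.

Let $V$ be the vertex set of $W$ complete binary trees of depth $L\ge1$, where $W$ is large. The *layer* $V_j$ consists of the $W_j=2^jW$ vertices at depth $j$, so $n=(2^{L+1}-1)W$. On each layer place a 64-regular graph whose random walk has second eigenvalue at most $1/4$. Such graphs exist by Friedman's theorem [7], which bounds this eigenvalue by $2\sqrt{63}/64+o(1)$ for a random graph. Let $A$ be the resulting symmetric random walk matrix on $V$.

Let $\phi_1,\dots,\phi_k$ be permutations of $V$ preserving each layer, to be chosen later. Give each vertex the list $B(u)=(\phi_1(u),\dots,\phi_k(u))$. For $x\in[-1,1]^V$ put
$$\ell_u=\frac1k\sum_{v\in B(u)}x(v),\qquad \psi_u=\prod_{v\in B(u)}\frac{1+x(v)}2-\prod_{v\in B(u)}\frac{1-x(v)}2,$$
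counting entries with multiplicity. Writing $u^-$ for the parent of $u$, define
$$g_u=\ell_u-4c\,\psi_u+c\sum_{w\text{ child of }u}\ell_w+\begin{cases}c\,(2\psi_{u^-}-\ell_u)&\text{if }u\notin V_0,\\ c\rho\,\ell_u&\text{if }u\in V_0.\end{cases}$$
The chain $\mathcal M$ on $\{-1,1\}^V$ updates $u$ as follows.

(i) With probability $1-\eta$, copy the spin of a vertex drawn from $A(u,\cdot)$.

(ii) With probability $\eta$, take a random spin with mean $g_u(x)$.

**Lemma 6.** *The chain $\mathcal M$ is well defined and $(\eta c/2)$-soft, its degrees are at most $64+8k$, and $\alpha\le1+\eta c\rho$. It commutes with negating all spins, and the standard coupling preserves the pointwise order.*

*Proof.* Regard the at most $4k$ list entries read by $g_u$ as separate variables. Then $g_u$ is multilinear and odd. Each partial derivative of $\psi_u$ lies in $[0,1/2]$, and $(1-c)/k\ge2c$, so $g_u$ is increasing. When all variables equal 1, its value is $1-(2-\rho)c$ at a root, $1-3c$ at a leaf and $1-c$ elsewhere. Hence $|g_u|\le1-c$, which gives softness. Each vertex occurs $k$ times in lists and each list is read by at most four vertices, which bounds the degrees.

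Put $M_j=\sum_{u\in V_j}x(u)$ and $Y_j=\sum_{u\in V_j}\psi_u$, with $M_{L+1}=0$. Then
$$\sum_{u\in V_j}g_u=M_j-c\,(4Y_j-M_{j+1})+\begin{cases}c\,(4Y_{j-1}-M_j)&\text{if }j>0,\\ c\rho M_0&\text{if }j=0.\end{cases}\tag{2}$$
Summing over $j$, the leak is $\eta c(4Y_L-\rho M_0)$. Since $Y_L$ is increasing, the bound on $\alpha$ follows as in Section 3. □

Let $\mathcal L=n(P-I)$ be the generator of the continuous time chain, in which each vertex is updated at rate 1. If the spins in a list were independent with mean $m$, then $\psi_u$ would have mean
$$\Psi(m)=\Big(\frac{1+m}2\Big)^k-\Big(\frac{1-m}2\Big)^k.$$
This is an odd polynomial with nonnegative coefficients, so by convexity on $[0,1]$,
$$4|\Psi(m)|\le\lambda|m|\quad\text{for }|m|\le\tfrac12,\qquad\text{where }\lambda=8(3/4)^k.\tag{3}$$
For a vector $\sigma=(\sigma_0,\dots,\sigma_L)$ with $|\sigma_j|\le W_j$, set $\sigma_{L+1}=0$ and define
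$$I_{-1}=\rho\sigma_0,\qquad I_j=4W_j\Psi(\sigma_j/W_j)-\sigma_{j+1},\qquad F_j(\sigma)=\eta c\,(I_{j-1}-I_j).$$

Equation (2) suggests that the layer sums have drift $F$. This fails in some states. The next lemma shows that it holds approximately in *every* state if we replace the layer sums by their expected values at a later time $s$,
$$\sigma_j(x)=(e^{s\mathcal L}M_j)(x).$$
By Lemma 6 these functions are odd and increasing, and changing one spin changes each by at most $2e^{\eta c\rho s}$. The comparison with a branching system in the proof is a standard device for perturbations of the voter model [3].

**Lemma 7.** *Let $s\ge1$ and $\mathcal E=ne^{-s}+2^Ls^2e^{8k\eta s}$. The permutations can be chosen so that*
$$\mathcal L\sigma_j(x)=F_j(\sigma(x))+O(\mathcal E)\qquad\text{for all }x\text{ and }j.\tag{4}$$
*Moreover, if all spins of $x$ are $+1$, then each $\sigma_j(x)$ is within $O(\mathcal E)$ of $\hat\sigma_j(s)$, where $\hat\sigma'=F(\hat\sigma)$ and $\hat\sigma_j(0)=W_j$.*

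*Proof.* Let $X_t$ be the continuous time chain started at $x$. Consider also the following system of independent particles. A particle at $w$ jumps according to $A$ at rate $1-\eta$. At rate $\eta$ it is replaced by one new particle at each list entry read by $g_w$. At time $s$ each particle takes the spin of $x$ at its position. Spins are then passed back through the genealogy, a branching at $w$ returning a spin whose mean is $g_w$ of the offspring spins.

By multilinearity, the mean $\mu_v(s)$ of the spin returned to a particle started at $v$ satisfies
$$\mu'=(1-\eta)A\mu+\eta g(\mu)-\mu,\qquad\mu(0)=x.\tag{5}$$

Start one particle at each entry of $B(u)$. Say that the system *fails* if some particle visits the tree containing $u$, or a tree visited at any time by another particle. Let $f(u)$ be the probability of failure, which does not depend on $x$. Tracing the spins of $X_s$ on $B(u)$ backwards through the updates gives the same system, except that particles at one vertex share their randomness. So the joint law of these spins is within total variation distance $f(u)$ of the product law with means $\mu_v(s)$.

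Choose the permutations independently and uniformly. Condition on the genealogy and the jump times, whose law does not depend on the permutations. Let $N$ be the total number of particles and jumps. Reveal the paths of the particles one at a time, parents first.

Until failure occurs, each new particle starts at a value $\phi_i(w)$ not previously examined. If $N\le W/2$, this value is uniform on at least half of its layer $V_j$. As $A$ is doubly stochastic, each position of the particle then equals any given vertex with probability at most $2/W_j$. It therefore lies in any given tree with probability at most $2/W$. Thus failure has conditional probability at most $2N(N+1)/W$, a bound which is trivial if $N>W/2$.

The population is dominated by a process in which each particle splits into $4k$ at rate $\eta$. This has second moment $O(e^{8k\eta s})$ at time $s$, and so $\mathbb E[N^2]=O(s^2e^{8k\eta s})$. We may therefore fix permutations for which $\sum_uf(u)=O(2^Ls^2e^{8k\eta s})$. Then, for every $x$,
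$$\sigma_j(x)=\sum_{v\in V_j}\mu_v(s)+O(\mathcal E),\qquad \mathbb E[Y_j(X_s)]=Y_j(\mu(s))+O(\mathcal E).\tag{6}$$

Write $\mu=\bar\mu+\nu$, where $\bar\mu$ is constant on each layer and $\nu$ sums to zero on each layer. The Jacobian of $g$ is nonnegative, with row and column sums at most 2, so $g$ is 2-Lipschitz in the Euclidean norm. Also $g(\bar\mu)$ is constant on each layer, and hence orthogonal to $\nu$. So (5) gives
$$\tfrac12\big(\|\nu\|^2\big)'\le\big(\tfrac14+2\eta-1\big)\|\nu\|^2\le-\tfrac12\|\nu\|^2,$$
and $\|\nu(s)\|^2\le ne^{-s}$.

Now expand $Y_j$ about $\bar\mu$. The linear terms vanish because each $\phi_i$ permutes the layer, so $Y_j(\mu)=W_j\Psi(\bar\mu_j)+O(\|\nu\|^2)$. With (6), this gives
$$\mathbb E[Y_j(X_s)]=W_j\Psi(\sigma_j(x)/W_j)+O(\mathcal E).$$
Since $\mathcal L\sigma_j(x)=\mathbb E[\mathcal LM_j(X_s)]$, equation (2) now yields (4).

If all spins of $x$ are $+1$ then $\nu=0$ at all times. The layer sums of $\mu$ are then exactly $\hat\sigma$, and (6) gives the last claim. □

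### 4.1 Slow mixing when $\alpha\le1$

We use an almost conserved quantity, in the spirit of Wilson's method [14]. For a function $f$, let
$$Q(f)=n\sum_{x,y}\pi(x)P(x,y)(f(y)-f(x))^2.$$
Stationarity gives $\pi(\mathcal L(f^2))=0$. So, without any reversibility,
$$Q(f)=-2\pi(f\,\mathcal Lf).\tag{7}$$

*Proof of Theorem 1(ii).* Assume $\varepsilon\le1$ and put $\omega=\varepsilon/14$. Choose $k$ so that $(4\lambda)^{-\omega}\ge4$, and take
$$\rho=0,\qquad\eta=\frac{\omega}{8k},\qquad W=\big\lfloor\tfrac12(4\lambda)^{-L}\big\rfloor,\qquad s=\log n.$$
For large $L$ we have $(2\lambda)^L\le1/n$, $2^L\le n^\omega$ and $\mathcal E=O(n^{3\omega})$. Suppose, for a contradiction, that $\tau\le n^{2-14\omega}$.

We first show that each $\sigma_j$ is concentrated. Since $\sigma_j$ is odd, $\pi(\sigma_j)=0$, and so $|P^m\sigma_j|\le1$ for some $m=O(\tau\log n)$. Along the stationary discrete time chain, $(P^{m-i}\sigma_j)(X_i)$ is a martingale. Its increments are at most 4 in absolute value, because $\beta\le1$. By Azuma's inequality,
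$$\max_j|\sigma_j|\le n^{1-6\omega}\le W/2\tag{8}$$
outside a set whose stationary probability is smaller than any inverse power of $n$.

Next we show that deep layers fluctuate much less. Let $y_j=\pi(\sigma_j^2)^{1/2}$. Apply (7) and (4) to $\sigma_j$, for $j\ge1$. Using $Q(\sigma_j)\le4n$ and $\sigma_j\Psi(\sigma_j/W_j)\ge0$, together with (3), (8) and the Cauchy–Schwarz inequality, we obtain
$$y_j^2\le y_j\big(\lambda y_{j-1}+y_{j+1}+O(\mathcal E)\big)+O(n).$$
Hence $y_j\le\lambda y_{j-1}+y_{j+1}+C\sqrt n$ for a constant $C$. As $y_{L+1}=0$ and $\lambda\le1/4$, downward induction gives
$$y_j\le2\lambda y_{j-1}+C(2^{L-j+2}-2)\sqrt n.$$
Since $y_0\le n$, it follows that
$$y_j\le(2\lambda)^jn+O(2^L\sqrt n).\tag{9}$$

Now let $b=4\Psi'(0)\le\lambda$, so that $I_j=b\sigma_j-\sigma_{j+1}+O(\sigma_j^2/W)$. Define
$$h=\sum_{j=0}^Lw_j\sigma_j,\qquad w_j=\sum_{i=j}^Lb^{L-i}\in[1,2].$$
Summation by parts gives $\sum_jw_jF_j=-\eta c\sum_jb^{L-j}I_j$. The linear terms in the last sum telescope to $b^{L+1}\sigma_0$. Therefore, by (4) and (9),
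$$\begin{aligned}\pi(|\mathcal Lh|)&=O\Big(L\mathcal E+b^{L+1}n+\sum_jb^{L-j}y_j^2/W\Big)\\&=O\big(L\mathcal E+L(2\lambda)^Ln^2/W+4^Ln/W\big)=O(n^{3\omega}\log n).\end{aligned}$$
Together with (7) and (8), this gives $Q(h)=O(n^{1-3\omega}\log^2n)$.

On the other hand, raise one spin and run the standard coupling in continuous time. The two copies stay ordered. The copying updates preserve the expected number of disagreements, and the other updates remove each disagreement at rate at most $\eta$. So the expected number at time $s$ is at least $e^{-\eta s}=n^{-\eta}$. As every $w_j\ge1$, changing any spin changes $h$ by at least $2n^{-\eta}$.

Every spin changes at rate at least $p=\eta c/2$, so $Q(h)\ge4pn^{1-2\eta}$. Since $2\eta\le\omega$, this is a contradiction for large $L$. □

### 4.2 Exponentially slow mixing when $\alpha>1$

*Proof of Theorem 1(iii).* Fix $k$ with $\lambda\le1/4$, and take $\eta=1/8$ and $\rho=\min\{\varepsilon,1\}$. By Lemma 6, $\alpha\le1+\varepsilon$, while $\Delta$ and $p$ are absolute constants. Define
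$$z_0=\tfrac12,\qquad z_{j+1}=4\cdot2^j\Psi(z_j/2^j)-\rho2^{-j-2}.$$
While the terms are positive, (3) gives $z_{j+1}\le\lambda^{j+1}/2-\rho2^{-j-2}$. So there is a first index $L$ with $z_L\le0$, and then $z_L\ge-1/4$. We use this $L$ and let $W\to\infty$. Constants may now depend on $\varepsilon$.

At $\sigma=Wz$ we have $I_j=\rho2^{-j-2}W$ for $-1\le j<L$, and $I_L\le0$. So every $F_j(Wz)$ is a positive multiple of $W$. Also $F_j$ is increasing in $\sigma_i$ for $i\ne j$. By continuity there is $\delta\in(0,1/4)$, independent of $W$, such that
$$F_j(\sigma)\ge\delta W\quad\text{whenever }\sigma_j\le z_jW\text{ and }\sigma_i\ge(z_i-\delta)W\text{ for all }i.\tag{10}$$
In particular, no coordinate of the solution $\hat\sigma$ in Lemma 7 can fall to $z_jW$. Choose the constant $s$ so that, for large $W$, both errors in that lemma are at most $\delta W/4$.

Start the discrete time chain with all spins $+1$, so that $\sigma_j\ge(z_j-\delta/4)W$ for all $j$. Let $T$ be the first time that some $\sigma_j$ is below $(z_j-\delta)W$. The increments of $\sigma_j$ are bounded. Before time $T$, by (4) and (10), their conditional means are at least $\delta W/(2n)=\Omega(1)$ whenever $\sigma_j\le z_jW$.

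On some interval ending at $T$, some $\sigma_j$ must fall by $\delta W/2$ while staying below $z_jW$. For given $j$ and given endpoints, Azuma's inequality bounds the probability of this by $e^{-\Omega(n)}$. A union bound gives $\Pr(T\le e^{c_\varepsilon n})=o(1)$ for some $c_\varepsilon>0$.

Before time $T$ we have $\sigma_0>0$, whereas $\pi(\sigma_0>0)\le1/2$ by symmetry. Hence $\tau\ge e^{c_\varepsilon n}$ for large $n$. □

## 5 Recovering contraction

We prove Theorems 2 and 3 by finding strict contraction over $O(n)$ steps. Following a coupling for many steps to escape its worst case is an idea from [5,8,12]. Here we must find the gain without knowing the chain.

Replace $\alpha$ by $\max\{\alpha,1\}$, and $\beta$ accordingly, and put
$$\gamma(\xi,\zeta)=\alpha\,\mathrm d(\xi,\zeta)-\sum_ut_u(\xi,\zeta)\ge0.$$
Fix a 1-Lipschitz function $f$, and define the *deficit*
$$e_t(\xi,\zeta)=\beta^t\mathrm d(\xi,\zeta)-P^tf(\zeta)+P^tf(\xi)\ge0.$$
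By (1), one step of the standard coupling satisfies
$$e_{t+1}(\xi,\zeta)=\mathbb E[e_t(\xi',\zeta')]+\beta^t\gamma(\xi,\zeta)/n.\tag{11}$$

Fix $(x,y)\in S$, differing at $v$, and integers $R$ and $J$. Let $B_r$ be the ball of radius $r$ about $v$. Put $U=B_{R+2}$, $N=|B_{R+4}|$ and $\ell=\lfloor n/N\rfloor$. Starting from $x$, make $j(\ell-1)$ updates at uniformly random vertices outside $B_{R+4}$, and let $Z_j$ be the resulting colouring of $V\setminus B_{R+4}$. For $\xi,\zeta$ which equal $x$ outside $U$, and $0\le j\le J$, define
$$D_j(\xi,\zeta)=\mathbb E\big[e_{(J-j)\ell}(\xi Z_j,\zeta Z_j)\big],$$
where $\xi Z_j$ is $\xi$ overwritten by $Z_j$.

**Lemma 8.**

*(i) If $j<J$ and $(\xi',\zeta')$ results from a coupled update at any prescribed $u\in U$, then*
$$\gamma(\xi,\zeta)+\mathbb E[D_{j+1}(\xi',\zeta')]\le6N\,D_j(\xi,\zeta).$$

*(ii) $D_j$ is nonnegative and additive along geodesics.*

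*(iii) If $\xi,\zeta,\chi$ agree outside one vertex, $\xi\ne\zeta$ and $\zeta\ne\chi$, then $D_j(\xi,\zeta)+D_j(\zeta,\chi)\ge1$.*

*Proof.* Iterate (11) for $\ell$ steps, noting that all terms are nonnegative. The first $\ell-1$ steps avoid $B_{R+4}$ with probability $(1-N/n)^{\ell-1}\ge1/e$, and then $\gamma$ is unchanged. So the terms in $\gamma$ contribute at least $\ell\gamma/(en)\ge\gamma/(6N)$. Similarly, with probability at least $1/(6N)$, exactly one of the $\ell$ steps lies in $B_{R+4}$, and it is at $u$. On this event $Z_j$ evolves into $Z_{j+1}$ independently of that update. This proves (i).

Part (ii) is immediate. In (iii) we have $\mathrm d(\xi,\chi)\le1$, so the sum is at least $2\beta^t-\beta^t\ge1$, where $t=(J-j)\ell$. □

It now suffices to prove that
$$D_0(x,y)\ge\delta,\tag{12}$$
with $J$ and $\delta>0$ depending only on the parameters of the theorem. Indeed, (12) says that $P^{J\ell}f(y)-P^{J\ell}f(x)\le\beta^{J\ell}-\delta$ for every 1-Lipschitz $f$. Applying this to $(P/\beta)^{Jn-J\ell}f$, we see that $P^{Jn}$ multiplies Lipschitz constants by at most $e^{J(\alpha-1)}-\delta$. For small $\varepsilon_0$ this is at most $1-\delta/2$. Indicator functions are 1-Lipschitz and $\mathrm d\le n$, so $\tau=O(n\log(2n))$.

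### 5.1 Graphs of slow growth

*Proof of Theorem 3.* Starting from $(x,y)$, proceed in stages $r=1,\dots,R$. In stage $r$, as long as the copies agree at some $u\in B_r$ with $t_u\ge p/(2\Delta)$, update $u$ and select an outcome in which they disagree there. By Lemma 8(i), we can select one which multiplies the deficit by at most $12N\Delta/p$. There are fewer than $N$ updates in all, so any $J\ge N$ will serve.

Let $a_r$ be the number of disagreements after stage $r$, with $a_0=1$. At that point the disagreeing vertices contribute at most $(1-p)a_r$ to $\sum_ut_u$, and the other vertices of $B_r$ contribute at most $pa_r/2$. A vertex outside $B_r$ contributes only if it is adjacent to a disagreement created in stage $r$. Hence
$$\gamma\ge pa_r/2-\Delta(a_r-a_{r-1}).$$
Since $a_R\le|B_R|$, the hypothesis gives an $r$ with $a_r-a_{r-1}\le pa_{r-1}/(4\Delta)$. There $\gamma\ge p/4$, and Lemma 8(i) yields (12). □

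### 5.2 Reversible chains

Let $a=x(v)$ and $b=y(v)$. If $v$ is isolated then $\gamma(x,y)\ge p$ and (12) follows, so assume it is not. We will hold the disagreement at $v$ fixed, so that it acts as a source of others. If the deficit is small, these are neither lost nor cancelled, and so $v$ influences the boundary of a region around it. Reversibility lets us choose a region where that is impossible.

A *common move* gives a vertex the same colour in both copies, that colour being available in both. When the vertex is updated, a given common move has probability at least $p$.

**Proposition 9.** *Let $X\subseteq V$ and $w\notin X$, and let $\xi,\zeta$ agree outside $w$. Let $z$ be a colouring of $X$ which, written over either copy, violates no edge meeting $X$. Then $z$ can be installed by at most $(\Delta+1)|X|$ common moves, at a sequence of vertices of $X$ depending only on $X$. Such a $z$ exists, and can be chosen to suit three given colours at $w$.*

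*Proof.* Treat the vertices $u\in X$ in a fixed order. First give each later neighbour of $u$ in $X$ a colour which is available in both copies and permitted with $z(u)$. This is possible by (H1). Then give $u$ the colour $z(u)$. Existence follows from (H1) by greedy colouring. □

In particular, the recurrent states are the proper colourings. For $\Lambda\supseteq B_1$, let $\partial\Lambda$ be the set of vertices of $\Lambda$ with a neighbour outside $\Lambda$. For a proper colouring $z$ of $V\setminus\Lambda$, let $\pi^z$ be $\pi$ conditioned on $z$. Let $\pi^z_a$ and $\pi^z_b$ be further conditioned on the colour of $v$.

By reversibility, each of these measures is preserved by updating a vertex on which it is not conditioned. Updating the neighbours of $v$, and then (for $\pi^z$) $v$ itself, shows that
$$\pi^z_a\big(b\in\mathcal A_\xi(v)\big)\ge p^\Delta,\qquad\pi^z(\xi(v)=a),\ \pi^z(\xi(v)=b)\ge p^{\Delta+1}.\tag{13}$$
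Let $\mathrm{Inf}(w)$ be the total variation distance between the laws of the colour of $w$ under $\pi^z_a$ and $\pi^z_b$. The next lemma makes no assumption on $\alpha$. Its freedom to choose the region is reminiscent of [4].

**Lemma 10.** *For every $\theta>0$ there is $R=R(\Delta,p,\theta)$ such that $\sum_{w\in\partial\Lambda}\mathrm{Inf}(w)\le\theta$ for some $B_1\subseteq\Lambda\subseteq B_R$ and some proper colouring $z$ of $V\setminus\Lambda$.*

*Proof.* Condition $\pi^z$ on $v$ having colour $a$ or $b$, and let $\varphi$ be the probability of $b$. By Bayes' rule, revealing the colour of $w$ changes $\varphi$ by an amount whose positive part has mean $\varphi(1-\varphi)\mathrm{Inf}(w)$. By (13), some colour for $w$ therefore raises $\varphi$ by at least $p^{\Delta+1}\mathrm{Inf}(w)/2$.

Start with $\Lambda=B_R$ and any proper $z$. Remove each vertex of the current $\partial\Lambda$ at rate 1, fixing it to such a colour. Stop when a neighbour of $v$ is removed. If the lemma fails, $\varphi$ increases at expected rate at least $r=\theta p^{\Delta+1}/2$ until we stop.

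To stop by time $t$, the $R$ vertices of some path ending next to $v$ must be removed in order. This has probability at most $(\Delta t)^R/R!$. Take $t=3/r$, and choose $R$ to make this probability at most $1/2$. Then $\varphi$ increases by at least $3/2$ in expectation, which is impossible. □

*Proof of Theorem 2.* Take $R,\Lambda,z$ from Lemma 10 with $\theta=p^{\Delta+1}/(3\Delta)$, so that $N$ is bounded. Let $m$ be a large constant, and let $J$ be a constant exceeding $2(\Delta+1)N+2m$. Write $D=D_0(x,y)$. Implied constants depend only on $\Delta,q,p,m$.

Extend the restriction of $z$ to $B_{R+1}\setminus\Lambda$ greedily to $U\setminus\{v\}$, so that it suits both $x$ and $y$. Install this colouring by Proposition 9. From the resulting pair, make coupled updates at uniformly random vertices of $\Lambda\setminus\{v\}$, obtaining pairs $(\xi_i,\zeta_i)$ for $i\le2m$. By Lemma 8(i), the expected deficit of each pair is $O(D)$, and so is $\mathbb E[\gamma(\xi_i,\zeta_i)]$.

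By Proposition 9, these updates reach a fixed colouring of $\Lambda\setminus\{v\}$ from any start, in bounded time, with probability bounded below. So for $i\ge m$ the laws of $\xi_i$ and $\zeta_i$ on $\Lambda$ are within $o(1)$ of $\pi^z_a$ and $\pi^z_b$. Here $o(1)$ tends to zero as $m\to\infty$, at a rate depending only on $\Delta$ and $p$.

Let $d_i=\mathrm d(\xi_i,\zeta_i)$, and let $k_i$ be the number of disagreements in $\partial\Lambda$. Then
$$(|\Lambda|-1)\,\mathbb E[d_{i+1}-d_i\mid\xi_i,\zeta_i]=\sum_{u\in\Lambda\setminus\{v\}}t_u-(d_i-1)\ge(1-t_v)-\gamma-\Delta k_i.$$
Since $d_i\le N$, we can fix $i\in[m,2m)$ with $\mathbb E[d_{i+1}-d_i]\le N/m$. The colour $b$ is always available at $v$ in $\zeta_i$, so (13) gives $\mathbb E[1-t_v]\ge p^{\Delta+1}-o(1)$. Therefore
$$p^{\Delta+1}\le\Delta\,\mathbb E[k_i]+o(1)+O(D).\tag{14}$$

It remains to compare disagreements with influences. Fix $w\in\partial\Lambda$. For distinct colours $r,r'$, let $\rho(r,r')=\Pr(\xi_i(w)=r,\ \zeta_i(w)=r')$. We claim that, whenever $r\ne r'$ and $r'\ne r''$,
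$$\min\{\rho(r,r'),\rho(r',r'')\}=O(D).\tag{15}$$

Let $\rho_0$ be this minimum, and suppose it is positive. Some outcome $(\xi,\zeta)$ with colours $(r,r')$ at $w$ has deficit $O(D/\rho_0)$. By Lemma 8(ii), so does the adjacent pair formed by $\xi$ and its recolouring with $r'$ at $w$. There is a similar adjacent pair for $(r',r'')$.

By Proposition 9, we can install the same colouring of $U\setminus\{w\}$ in both pairs, using the same number of common moves. Their deficits remain $O(D/\rho_0)$. But they now sum to at least 1, by Lemma 8(iii). This proves (15).

Finally, we have the identity
$$\Pr(\xi_i(w)\ne\zeta_i(w))=\mathrm{d_{TV}}(\xi_i(w),\zeta_i(w))+\sum_{r'}\min\Big\{\sum_{r\ne r'}\rho(r,r'),\sum_{r''\ne r'}\rho(r',r'')\Big\}.$$
By (15), the right side is at most $\mathrm{Inf}(w)+o(1)+O(D)$. Summing over $\partial\Lambda$ and substituting in (14) gives
$$\tfrac23\,p^{\Delta+1}\le o(1)+O(D).$$
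Choose $m$ so that the $o(1)$ term is at most $p^{\Delta+1}/3$. Then (12) follows. □
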